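# Counting Value-Equivalent Models One Function at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A model built for planning only has to get right the Bellman updates that the planner will request. Grimm, Barreto, Singh and Silver called such a model *value equivalent* to the environment. Their main quantitative result says that $m$ independent policies and $k$ independent functions confine the value-equivalent transition kernels to a set of dimension at most $|\mathcal S|(|\mathcal S||\mathcal A|-mk)$. Its proof goes through four lemmas, including a product formula for matrix rank. We give a proof of a few lines that uses no lemma: complete the functions to a basis, and count the possible prediction errors on each basis vector. The argument applies to arbitrary sets of policies, and a small variation gives the exact dimension in every environment with positive transition probabilities. We also show that independence of the policies must be understood state by state, as the original proof implicitly assumes. Under the weaker definition printed in the original paper, the bound is false.

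## 1 Introduction

A reinforcement learning (RL) agent can rarely afford a faithful model of its environment, so it must choose which predictions to get right. One way to choose is to ask how the model will be used [3]. The value equivalence principle of Grimm et al. [4] describes that use by a set of policies and a set of functions, and accepts every model whose Bellman updates are correct on them. How much freedom does this leave?

The answer in [4, Proposition 2], which we call the *dimension bound*, is that policies and functions restrict the model multiplicatively. The bound quantifies that paper's central claim, namely that the acceptable models narrow down to the true one as the two sets grow. Its proof collects all the constraints into one large linear system. The main work is then to show that the equations, whose coefficients are products of policy and function entries, are independent.

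Our contribution is a proof in which this question does not arise. We describe a model by its prediction errors on a basis of functions. Each constraint then concerns a single basis vector, and the multiplicative term comes from counting the same subspace $k$ times. The same count yields the exact dimension and identifies the hypothesis that the policies must satisfy.

## 2 Background

We work in the setting of the dimension bound. A Markov decision process (MDP) has a finite state set $\mathcal S$, a finite action set $\mathcal A$, a known expected reward $r(s,a)$, a discount $\gamma\in(0,1)$ and a true transition kernel $P^*$. The condition $\gamma>0$ is tacit in [4]: when $\gamma=0$, Bellman updates do not involve the kernel.

We call an element of $\mathbb R^{\mathcal S}$ a *function* and an element of $\mathbb R^{\mathcal S\times\mathcal A}$ a *table*. A transition kernel $P$ is a nonnegative matrix with one row for each pair $(s,a)$, satisfying $P\mathbf 1=\mathbf 1$. It maps functions linearly to tables:

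$$
(Pv)(s,a)=\sum_{s'}P(s'|s,a)\,v(s').
$$

A policy $\pi$ assigns to each state a probability vector $\pi(\cdot|s)\in\mathbb R^{\mathcal A}$. Its Bellman operator under $P$ is

$$
\mathcal T^P_\pi[v](s)=\sum_a\pi(a|s)\big[r(s,a)+\gamma\,(Pv)(s,a)\big]. \tag{1}
$$

## 3 Value equivalence

The next two definitions are those of [4], specialized to this setting.

**Definition 1 (Value-equivalent kernels).** For a set of policies $\Pi$ and a set of functions $\mathcal V$, let $\mathbb P(\Pi,\mathcal V)$ consist of the kernels $P$ such that $\mathcal T^P_\pi v=\mathcal T^{P^*}_\pi v$ whenever $\pi\in\Pi$ and $v\in\mathcal V$.

**Definition 2 (Dimension).** For a set of matrices $\mathcal X$, let $\dim[\mathcal X]$ be the least dimension of a linear subspace that contains a translate of $\mathcal X$.

### 3.1 The size of the space of value-equivalent models

At a state $s$, the update (1) involves the policy only through $\pi(\cdot|s)$. We therefore measure $\Pi$ by

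$$
m_s\equiv\dim\operatorname{span}\{\pi(\cdot|s):\pi\in\Pi\},
\qquad
\rho\equiv\sum_{s\in\mathcal S}m_s .
$$

We say that $m$ policies are *independent at every state* if $m_s=m$ for all $s$. Section 4 compares this condition with the wording of [4]. We can now state the dimension bound, in a form that allows any set of policies.

**Proposition 1.** *For any set of policies $\Pi$ and any set $\mathcal V$ of $k$ linearly independent functions,*

$$
\dim[\mathbb P(\Pi,\mathcal V)]\le|\mathcal S|^2|\mathcal A|-k\rho .
$$

*In particular, if $\Pi$ consists of $m$ policies that are independent at every state, then*

$$
\dim[\mathbb P(\Pi,\mathcal V)]\le|\mathcal S|\big(|\mathcal S||\mathcal A|-mk\big). \tag{2}
$$

Appendix A.1 contains the proofs. The idea behind this one is that a model amounts to a list of $|\mathcal S|$ error tables, one for each vector in a basis of functions. Value equivalence requires $k$ of these tables to average to zero under the policies, which costs each of them $\rho$ dimensions.

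### 3.2 The exact dimension

Proposition 1 does not use the fact that every kernel predicts the constant function $\mathbf 1$ without error. Starting the basis with $\mathbf 1$ makes the count sharp.

**Proposition 2.** *Let $\Pi$ and $\mathcal V$ be arbitrary, and let $d=\dim\operatorname{span}(\mathcal V\cup\{\mathbf 1\})$. Then*

$$
\dim[\mathbb P(\Pi,\mathcal V)]\le(|\mathcal S|-1)|\mathcal S||\mathcal A|-(d-1)\rho, \tag{3}
$$

*with equality if every entry of $P^*$ is positive.*

The first term in (3) is the dimension of the set of all kernels. The second says that each function outside the span of its predecessors and $\mathbf 1$ removes a further $\rho$ dimensions. When $d=|\mathcal S|$ and $\rho=|\mathcal S||\mathcal A|$, only $P^*$ remains.

## 4 The hypothesis on the policies

Grimm et al. state (2) for *pointwise linearly independent* policies. Their printed definition asks that no policy lie in the pointwise span of the others. That is, for each $\pi\in\Pi$ there must be *some* state $s$ at which $\pi(\cdot|s)$ is outside the span of the other policies' action distributions. Taken literally, this is too weak.

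**Proposition 3.** *Under the printed definition, (2) can fail with $|\mathcal S|=|\mathcal A|=m=k=2$.*

The hypothesis that their proof uses is independence at every state. It stacks the policies into an $m|\mathcal S|\times|\mathcal S||\mathcal A|$ matrix, and its last step takes the rank of that matrix to be $m|\mathcal S|$. When rows and columns are grouped by state, the matrix is block diagonal, with blocks of rank $m_s$. Its rank is therefore $\rho$, which equals $m|\mathcal S|$ exactly when every $m_s$ equals $m$. Proposition 1 thus covers every case that the original argument covers.

We can also say exactly which other choices of $\Pi$ and $\mathcal V$ guarantee (2). Since positive kernels attain (3), comparing the right-hand sides of (2) and (3) gives the following.

**Remark 1.** Fix any $m$ policies and any $k$ linearly independent functions. Then (2) holds for every $P^*$ if and only if $(d-1)\rho\ge|\mathcal S|(mk-|\mathcal A|)$.

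## 5 Related work

The closest work is [4], which contains the only earlier proof of the dimension bound that we know. We take from it the definitions and the step of passing from $P$ to $P-P^*$. Three of its four lemmas concern Definition 2. The other computes the dimension of $\{B:ABC=0\}$ by flattening $B$ and arguing that the resulting system has rank $\operatorname{rank}(A)\operatorname{rank}(C)$.

That proof can be abbreviated by quoting the Kronecker product identities $\operatorname{vec}(ABC)=(C^\top\otimes A)\operatorname{vec}(B)$ and $\operatorname{rank}(C^\top\otimes A)=\operatorname{rank}(C)\operatorname{rank}(A)$ [7, Chapter 4]. Doing so moves the main step into a citation, and one must still build the policy matrix and find its rank. Our proof needs neither these identities nor the policy matrix. Its one device, specifying a linear map by its values on a basis, is textbook material [1], and we claim no new linear algebra.

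Later papers extend value equivalence to repeated Bellman updates [5] and to approximate agreement [6]. Letcher et al. [8] recover a kernel from action values by solving a linear system for each state-action pair. Their analysis of finite MDPs is closely related to our case $m_s=|\mathcal A|$, in which every action is tested separately. Batra [2] studies a different equivalence, agreement of optimal actions for all rewards, and computes the dimension of its classes near positive kernels. Positivity plays the same role there as in Proposition 2.

## 6 Conclusion

The dimension bound follows from evaluating a model's error on a basis that contains the functions of interest. This view also shows which quantities govern the size of a value-equivalence class: the rank of the policies at each state, and the dimension spanned by the functions modulo constants.

## Broader impact

This paper simplifies and corrects a mathematical result. It introduces no algorithm or data, and we expect no direct effect on society.

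## A Appendix

### A.1 Proofs and a counterexample

#### A.1.1 Proofs

Write $n=|\mathcal S|$ and $N=|\mathcal S||\mathcal A|$.

**Proposition 1 (restated).** *If $\mathcal V=\{v_1,\dots,v_k\}$ is linearly independent, then $\dim[\mathbb P(\Pi,\mathcal V)]\le nN-k\rho$. For $m$ policies independent at every state, this bound is $n(N-mk)$.*

*Proof.* Let $\mathcal K$ be the space of tables $q$ such that $\sum_a\pi(a|s)\,q(s,a)=0$ for all $s\in\mathcal S$ and $\pi\in\Pi$. Each row $q(s,\cdot)$ ranges over the orthogonal complement of an $m_s$-dimensional subspace of $\mathbb R^{\mathcal A}$, so $\dim\mathcal K=N-\rho$.

Subtracting the updates (1) for $P$ and $P^*$ and dividing by $\gamma$, we see that a kernel $P$ is value equivalent exactly when $P-P^*$ lies in the subspace

$$
\mathcal W=\{D\in\mathbb R^{N\times n}:\ Dv_1,\dots,Dv_k\in\mathcal K\}.
$$

Complete $v_1,\dots,v_k$ to a basis $v_1,\dots,v_n$ of $\mathbb R^{\mathcal S}$. A matrix is determined by its values on a basis, so $D\mapsto(Dv_1,\dots,Dv_n)$ embeds $\mathcal W$ linearly in $\mathcal K^k\times(\mathbb R^N)^{n-k}$. Hence

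$$
\dim[\mathbb P(\Pi,\mathcal V)]\le\dim\mathcal W\le k(N-\rho)+(n-k)N=nN-k\rho .
$$

For $m$ policies independent at every state, $\rho=mn$. ∎

This completes the proof of the dimension bound. The remaining arguments concern its sharpness and its hypothesis.

**Proposition 2 (restated).** *With $d=\dim\operatorname{span}(\mathcal V\cup\{\mathbf 1\})$, we have $\dim[\mathbb P(\Pi,\mathcal V)]\le(n-1)N-(d-1)\rho$, with equality if every entry of $P^*$ is positive.*

*Proof.* Keep $\mathcal K$ as above, and let

$$
\mathcal W_0=\{D\in\mathbb R^{N\times n}:\ D\mathbf 1=0\ \text{ and }\ Dv\in\mathcal K\text{ for all }v\in\mathcal V\}.
$$

The same subtraction, together with the definition of a kernel, gives

$$
\mathbb P(\Pi,\mathcal V)=\{P^*+D:\ D\in\mathcal W_0,\ P^*+D\ge0\text{ entrywise}\}. \tag{4}
$$

Choose a basis $u_1=\mathbf 1,u_2,\dots,u_n$ of $\mathbb R^{\mathcal S}$ whose first $d$ vectors form a basis of $\operatorname{span}(\mathcal V\cup\{\mathbf 1\})$. By linearity, $D\in\mathcal W_0$ exactly when $Du_1=0$ and $Du_2,\dots,Du_d\in\mathcal K$. The values of $D$ on a basis determine it and can be prescribed freely, so

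$$
\dim\mathcal W_0=(d-1)(N-\rho)+(n-d)N=(n-1)N-(d-1)\rho .
$$

With (4), this proves the inequality.

Now suppose that $P^*$ is positive, and let $\mathcal U$ be a subspace containing a translate of $\mathbb P(\Pi,\mathcal V)$. Given $D\in\mathcal W_0$, equation (4) shows that $P^*$ and $P^*+\varepsilon D$ both belong to $\mathbb P(\Pi,\mathcal V)$ for small $\varepsilon>0$. Their difference $\varepsilon D$ therefore belongs to $\mathcal U$. Thus $\mathcal W_0\subseteq\mathcal U$, which proves equality. ∎

#### A.1.2 A counterexample with a two-state MDP

**Proposition 3 (restated).** *Under the printed definition of pointwise linear independence, (2) can fail with $|\mathcal S|=|\mathcal A|=m=k=2$.*

*Proof.* Take states $s_1,s_2$, actions $a,b$ and any $P^*$. Let $\mathcal V$ consist of the indicator functions of the two states, and let $\Pi$ consist of these deterministic policies:

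| | $s_1$ | $s_2$ |
|---|---|---|
| $\pi_1$ | $a$ | $a$ |
| $\pi_2$ | $b$ | $a$ |

Their action distributions at $s_1$ are linearly independent, so neither policy lies in the pointwise span of the other.

By (1), value equivalence says exactly that $P$ and $P^*$ agree in the rows $(s_1,a)$, $(s_1,b)$ and $(s_2,a)$. The row $(s_2,b)$ can be any distribution on the two states. Hence $\dim[\mathbb P(\Pi,\mathcal V)]=1$, whereas the right-hand side of (2) is $2(2\cdot2-2\cdot2)=0$. ∎
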